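# A Fourth-Root Law for the Coverage of Extended T-process Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended t-process regression (eTPR) model multiplies the predictive variance of Gaussian process regression by a measure of lack of fit. We determine how much coverage this guarantees when the data are independent and identically distributed (i.i.d.) but otherwise arbitrary. Fix a continuous kernel whose prior variance is at most $\rho\ge1$ times the error variance, and a tail parameter $1<\nu\le3/2$. We prove that a new response lies more than $t$ standard errors from its prediction with probability at most $12\sqrt\rho\,\{t^{-2}+(n+1)^{-1}\}$. The usual leave-one-out argument gives $1+\rho$ in place of $12\sqrt\rho$, and this is optimal for exchangeable data. For i.i.d. data the order $\sqrt\rho$ is optimal: for $\alpha\le1/4$ and $n\to\infty$, the smallest multiplier that guarantees coverage $1-\alpha$ lies between $0.4$ and $3.5$ times $\rho^{1/4}\alpha^{-1/2}$. The examples use a linear kernel with dimension proportional to $n$. The order $\rho^{1/4}$ is needed even for a zero regression function with Gaussian errors of the assumed variance. It remains the correct order in $\rho$ when the kernel amplitude and the error variance are fitted by maximum likelihood with their ratio in $[1,\rho]$.

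## 1. Introduction

Consider predicting a response $y_{n+1}$ at an input $\boldsymbol x_{n+1}\in R^p$ from data $\mathcal D_n=\{(\boldsymbol x_i,y_i):i=1,\dots,n\}$, using the working model
$$
y_i=f(\boldsymbol x_i)+\epsilon_i,\qquad f\mid r\sim GP(0,rk),\qquad \epsilon_i\mid r\sim N(0,r\phi),\qquad r\sim \mathrm{IG}(\nu,\nu-1). \tag{1}
$$
Given the inverse gamma variable $r$, the function $f$ and the errors are independent. This is the extended t-process regression (eTPR) model of Wang, Shi and Lee (2015); see also Shah *et al.* (2014). Taking $r=1$ gives Gaussian process regression (GPR).

For given hyper-parameters the two models have the same predictive mean. The eTPR variance carries an extra factor $s_0$, which grows when the fit is poor. Wang *et al.* (2015, Sections 3.2 and 3.3) present this factor as a source of robustness, and observe that it keeps a $t$-type statistic bounded when one response diverges. They also establish information consistency under the assumed error law. These results concern one outlier or one error law. We ask how far they can be extended: what coverage does $s_0$ secure for *every* distribution of $(\boldsymbol x,y)$? For GPR the answer is none, as rescaling the responses shows.

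When there are no covariates, the Chebyshev inequality with estimated mean and variance of Saw *et al.* (1984) answers the corresponding question. For kernel methods, distribution-free bounds usually come from exchangeability and a leave-one-out identity (Zhang, 2003; Mourtada and Rosasco, 2022). Each use of the identity costs a factor $1+\rho$, where $\rho$ bounds the signal-to-noise ratio $k(\boldsymbol x,\boldsymbol x)/\phi$. The protection given by an estimated scale has been studied for noise-free interpolation by Karvonen *et al.* (2020) and Naslidnyk *et al.* (2023), under smoothness conditions, and numerically by Bachoc (2013). Conformal prediction (Vovk *et al.*, 2005) has distribution-free coverage, but it replaces the model's intervals by different ones. We know of no distribution-free bound for the eTPR intervals that improves on the factor $1+\rho$.

In this paper we show that $1+\rho$ is the right factor for exchangeable data, while for i.i.d. data the right order is $\sqrt\rho$. An eTPR interval must therefore be widened by a factor of order $\rho^{1/4}$ in the worst case, and this suffices. The main result is the upper bound. It holds for every continuous kernel and every $n$, needs no moments, and has no dimension or logarithmic factor. The lower bound shows that the robustness of eTPR standard errors cannot be improved beyond this order. Its example is the interpolation peak known from ridge regression (Dobriban and Wager, 2018; Hastie *et al.*, 2022).

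Section 2 defines the studentized prediction error and gives the exchangeable benchmark. Section 3 states the upper and lower bounds, for fixed and for estimated variance components. Section 4 tabulates the limiting coverage in the examples, and Section 5 gives concluding remarks. The proofs are collected in the Appendix.

## 2. Studentized prediction error

As a motivating example, let the responses be pure $N(0,\phi)$ noise and the inputs be uniform on the unit sphere of $R^p$. Use the kernel $k(\boldsymbol x,\boldsymbol x')=99\phi\,\boldsymbol x^T\boldsymbol x'$, and let $n/p\to100/99$. By Proposition 4 below, the coverage of the nominal 95% GPR interval tends to 99.2%, while that of the eTPR interval tends to 59.7%. The fit absorbs most of the noise, and $s_0$ reads the small residuals as evidence of a small scale. We shall see that, up to a constant in the width, no i.i.d. distribution is worse.

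Throughout, $k$ is a continuous covariance kernel on $R^p$, $\phi>0$, and $1<\nu\le3/2$. This includes the value $\nu=1.05$ used by Wang *et al.* (2015). Put $a=2(\nu-1)\in(0,1]$. Let
$$
\boldsymbol y_m=(y_1,\dots,y_m)^T,\qquad \Sigma_m=(k(\boldsymbol x_i,\boldsymbol x_j))_{i,j\le m}+\phi I_m,\qquad S_m=\boldsymbol y_m^T\Sigma_m^{-1}\boldsymbol y_m .
$$
The same formula for $\Sigma_m$ is used when inputs repeat. With $\boldsymbol k=(k(\boldsymbol x_i,\boldsymbol x_{n+1}))_{i\le n}$, the eTPR predictive mean and variance of $y_{n+1}$ are $\mu_n$ and $s_0v_n$, where
$$
\mu_n=\boldsymbol k^T\Sigma_n^{-1}\boldsymbol y_n,\qquad
v_n=\phi+k(\boldsymbol x_{n+1},\boldsymbol x_{n+1})-\boldsymbol k^T\Sigma_n^{-1}\boldsymbol k,\qquad
s_0=\frac{S_n+a}{n+a}.
$$
We study
$$
T_n=\frac{y_{n+1}-\mu_n}{\sqrt{s_0v_n}} .
$$
The interval $\mu_n\pm t\sqrt{s_0v_n}$ covers $y_{n+1}$ exactly when $|T_n|\le t$. Model (1) serves only to define this interval. Probabilities refer to the actual law of all $n+1$ pairs.

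Block inversion gives
$$
S_{n+1}-S_n=\frac{(y_{n+1}-\mu_n)^2}{v_n}=\frac{(\Sigma_{n+1}^{-1}\boldsymbol y_{n+1})_{n+1}^2}{(\Sigma_{n+1}^{-1})_{n+1,n+1}},\qquad
(\Sigma_{n+1}^{-1})_{n+1,n+1}=\frac1{v_n}. \tag{2}
$$
Let $D_n=(S_{n+1}-S_n)/S_{n+1}$, with $0/0=0$. If $|T_n|>t>0$, then $(n+1)(S_{n+1}-S_n)>t^2S_n$, and so $D_n>t^2/(n+1+t^2)$. Hence, for every data set and all hyper-parameters,
$$
I(|T_n|>t)\le (n+1)D_n\Big(\frac1{t^2}+\frac1{n+1}\Big). \tag{3}
$$

The first part of the next proposition is the standard leave-one-out argument, which we include as a benchmark.

**Proposition 1.** *Let $\rho>0$.*

*(i) If the $n+1$ pairs are exchangeable and $k(\boldsymbol x_i,\boldsymbol x_i)\le\rho\phi$ almost surely, then $(n+1)E(D_n)\le1+\rho$. Hence*
$$
P(|T_n|>t)\le(1+\rho)\{t^{-2}+(n+1)^{-1}\}.
$$

*(ii) If $0<q\le1$ and $t^2<(1+\rho)/q$, there is a sequence of such exchangeable models with $P(|T_n|>t)\to q$.*

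An argument that uses only exchangeability of the $n+1$ pairs therefore cannot improve the factor $1+\rho$.

## 3. Distribution-free coverage

From now on the pairs $(\boldsymbol x_i,y_i)$ are i.i.d., with an arbitrary law on $R^p\times R$.

### 3.1. Upper bound

**Proposition 2.** *Let $\rho\ge1$ and $A=\{k(\boldsymbol x_{n+1},\boldsymbol x_{n+1})\le\rho\phi\}$. For all $n\ge1$ and $t>0$,*
$$
(n+1)E\{D_nI(A)\}\le12\sqrt\rho,\qquad
P(|T_n|>t,\ A)\le12\sqrt\rho\,\Big(\frac1{t^2}+\frac1{n+1}\Big).
$$

Only the test input is restricted. The training data may contain outliers of any size, in both input and output spaces. In particular, the proposition applies to the unbounded squared exponential plus linear kernel of Wang *et al.* (2015).

The proof treats the response as one more feature, and compares the fit with one that is $\rho$ times more strongly regularized. Independence allows us to square a conditional mean by drawing *two* test points. The resulting double sum is controlled by the Schur product theorem.

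### 3.2. Estimated variance components

**Proposition 3.** *Let $\rho\ge1$, and let $k_0$ be a continuous kernel with $k_0(\boldsymbol x,\boldsymbol x)\le1$. Let $\hat\theta,\hat\phi>0$ be any measurable functions of $\mathcal D_n$ with $1\le\hat\theta/\hat\phi\le\rho$. If $T_n$ is computed with kernel $\hat\theta k_0$ and error variance $\hat\phi$, then for all $n\ge1$ and $t>0$,*
$$
P(|T_n|>t)\le40\sqrt\rho\,\Big(\frac1{t^2}+\frac1{n+1}\Big).
$$

This covers maximum likelihood (ML), cross-validation and every other rule for choosing the two variance components in the stated range.

### 3.3. Lower bounds

For $0<q\le1$, let $P_{q,p}$ be the following law. With probability $q$, the input is uniform on the unit sphere of $R^p$ and the response is an independent $N(0,\phi)$ variable. With probability $1-q$, both are zero. Put
$$
V=\frac{1+\sqrt{1+\rho}}2 .
$$

**Proposition 4.** *Fix $\rho\ge1$ and $0<q\le1$. Let the data have law $P_{q,p}$, with $n\to\infty$ and $qn/p\to1+1/\rho$.*

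*(i) With kernel $\rho\phi\,\boldsymbol x^T\boldsymbol x'$ and error variance $\phi$, the law of $T_n$ converges weakly to*
$$
(1-q)\delta_0+q\,N(0,V/q). \tag{4}
$$
*For $q=1$, the GPR statistic $(y_{n+1}-\mu_n)/\sqrt{v_n}$ converges in law to $N(0,V/\sqrt{1+\rho})$.*

*(ii) Let $q=1/2$, and use the kernel $\theta\,\boldsymbol x^T\boldsymbol x'$. Fit $\theta$ and the error variance by maximizing the eTPR marginal likelihood, either without restriction or with their ratio in $[1,\rho]$. Then $\hat\theta/\hat\phi\to\rho$ in probability, and the fitted $T_n$ has the same limit (4).*

These kernels are the linear part of the family used by Wang *et al.* (2015). For $q=1$, the regression function is zero and the errors have exactly the assumed variance. Part (ii) shows that ML estimation does not remove the problem. At any fixed level $1-\alpha>1/2$, the fitted interval needs a multiplier of order at least $\rho^{1/4}$, which matches Proposition 3.

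The next example is non-asymptotic and allows $\rho$ to grow with $n$.

**Proposition 5.** *Let $n\ge11$ and $16\le\rho\le(n+1)^2$. There are a linear kernel and an input law with $k(\boldsymbol x,\boldsymbol x)\le\rho\phi$ almost surely such that, for $N(0,\phi)$ responses independent of the inputs and all $t>0$,*
$$
P(|T_n|\le t)\le10\,(t\rho^{-1/4})^{2/3}+(n+1)(2/e)^{(n+1)/4}.
$$

### 3.4. The critical multiplier

Let $c_n(\alpha,\rho)$ be the infimum of all $t>0$ such that $P(|T_n|>t)\le\alpha$ for every dimension $p$, every fixed $(k,\phi)$, and every i.i.d. law with $k(\boldsymbol x,\boldsymbol x)\le\rho\phi$ almost surely. Define $c_n^{\rm ex}(\alpha,\rho)$ in the same way for exchangeable laws.

**Corollary 1.** *(i) For $\rho\ge1$ and $0<\alpha\le1/4$,*
$$
0.4\,\frac{\rho^{1/4}}{\sqrt\alpha}\le\liminf_{n\to\infty}c_n(\alpha,\rho)\le\limsup_{n\to\infty}c_n(\alpha,\rho)\le3.5\,\frac{\rho^{1/4}}{\sqrt\alpha},
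\qquad
\lim_{n\to\infty}c_n^{\rm ex}(\alpha,\rho)=\sqrt{\frac{1+\rho}{\alpha}} .
$$

*(ii) For each $0<\alpha<1$ there is $n_0(\alpha)$ such that, whenever $n\ge n_0(\alpha)$ and $16\le\rho\le\{\alpha(n+1)/24\}^2$,*
$$
\{(1-\alpha)/20\}^{3/2}\rho^{1/4}\le c_n(\alpha,\rho)\le(24/\alpha)^{1/2}\rho^{1/4}.
$$

Thus the fourth-root law holds uniformly up to signal-to-noise ratios of order $n^2$.

## 4. Numerical illustration

Table 1 gives the limiting coverage of the nominal 95% interval, $t=1.96$, in the examples of Proposition 4. The entries are evaluated from the limit laws, so there is no simulation error.

**Table 1.** Limiting coverage of nominal 95% prediction intervals.

| $\rho$ | $V$ | GPR, $q=1$ | eTPR, $q=1$ | eTPR with ML, $q=1/2$ |
|---|---|---|---|---|
| 3 | 1.5 | 0.976 | 0.890 | 0.871 |
| 24 | 3 | 0.989 | 0.742 | 0.788 |
| 99 | 5.5 | 0.992 | 0.597 | 0.723 |
| 9999 | 50.5 | 0.994 | 0.217 | 0.577 |

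For $q=1$ the GPR interval is conservative at every $\rho$. The loss of coverage under eTPR is due entirely to $s_0$, which tends to $(1+\rho)^{-1/2}$.

## 5. Concluding remarks

The factor $s_0$ gives eTPR a distribution-free guarantee that GPR with fixed variances lacks. For i.i.d. data, the price of this guarantee is a widening of order $\rho^{1/4}$, against $\rho^{1/2}$ for exchangeable data.

The results have four limitations. The coverage is marginal over the training sample and the test point. The constants are not optimized, and Proposition 2 improves numerically on Proposition 1 only from $\rho=142$ onwards. The lower bounds use high-dimensional inputs, so a particular kernel in a fixed dimension may do better. Finally, Proposition 3 does not cover estimated length scales or an estimated ratio below one.

## Appendix

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\circ$ for the entrywise product. The Schur product theorem states that an entrywise product of positive semidefinite matrices is positive semidefinite.

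**Proof of Proposition 1.** Rescale so that $\phi=1$. Put $M=\Sigma_{n+1}^{-1}$ and $\boldsymbol y=\boldsymbol y_{n+1}$.

(i) We have $M\preceq I$, and $1/M_{ii}\le1+\rho$ by (2). By (2) and exchangeability,
$$
(n+1)E(D_n)=E\sum_{i=1}^{n+1}\frac{(M\boldsymbol y)_i^2}{M_{ii}\,\boldsymbol y^TM\boldsymbol y}
\le(1+\rho)E\frac{\boldsymbol y^TM^2\boldsymbol y}{\boldsymbol y^TM\boldsymbol y}\le1+\rho .
$$
The tail bound follows from (3).

(ii) Let $g=\lfloor q(n+1)\rfloor$. Take as inputs the $g$ vertices of a regular simplex inscribed in the unit sphere of $R^{g-1}$, each with response $1$. Add $n+1-g$ pairs equal to zero, and permute all pairs at random. Use the kernel $\rho\,\boldsymbol x^T\boldsymbol x'$.

The vertices sum to zero, so $M\boldsymbol y=\boldsymbol y$ and $S_{n+1}=g$. At a vertex,
$$
M_{ii}=\frac1g+\frac{1-1/g}{1+\rho g/(g-1)}\longrightarrow\frac1{1+\rho}.
$$
When the test point is a vertex, (2) gives
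$$
T_n^2=\frac{(n+a)M_{ii}^{-1}}{g-M_{ii}^{-1}+a}\longrightarrow\frac{1+\rho}q .
$$
This event has probability $g/(n+1)\to q$. Otherwise $T_n=0$. ♯

The following deterministic inequality is the algebraic part of the upper bound. A dot denotes differentiation with respect to $\eta$.

**Lemma 1.** *Let $G$ be a positive semidefinite $N\times N$ matrix, $\boldsymbol u\in R^N$, and $\lambda,\eta>0$. Put*
$$
H=G(\lambda I+G)^{-1},\qquad W=(\eta I+G)^{-1},\qquad \boldsymbol\beta=W\boldsymbol u,\qquad
\beta_{ij}=\beta_i-\frac{W_{ij}\beta_j}{W_{jj}} .
$$
*Then*
$$
\sum_{i\ne j}H_{ij}\beta_{ij}\beta_{ji}\le4|\boldsymbol\beta|^2,\qquad
\sum_{i\ne j}H_{ij}\dot\beta_{ij}\dot\beta_{ji}\le16\eta^{-2}|\boldsymbol\beta|^2 .
$$

**Proof.** Let $A_1,\dots,A_L$ be symmetric matrices that commute with $H$ and satisfy $0\preceq A_l\preceq W$. For vectors $\boldsymbol c_0,\dots,\boldsymbol c_L$, put
$$
\chi_{ij}=c_{0i}+\sum_{l=1}^L\frac{(A_l)_{ij}c_{lj}}{W_{jj}} .
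$$
We claim that
$$
\sum_{i,j}H_{ij}\chi_{ij}\chi_{ji}\le\Big(\sum_{l=0}^L|\boldsymbol c_l|\Big)^2. \tag{5}
$$
Expanding the left side gives three kinds of terms.

First, $\boldsymbol c_0^TH\boldsymbol c_0\le|\boldsymbol c_0|^2$, because $0\preceq H\preceq I$.

Second, for each $l\ge1$ there is a term $2\sum_ic_{0i}c_{li}(HA_l)_{ii}/W_{ii}$. Since the matrices commute, $0\preceq HA_l\preceq W$. So this term is at most $2|\boldsymbol c_0||\boldsymbol c_l|$.

Third, for each $l,l'\ge1$ there is a term $\boldsymbol c_{l'}^T(H\circ B_l\circ B_{l'})\boldsymbol c_l$, where $(B_l)_{ij}=(A_l)_{ij}/\sqrt{W_{ii}W_{jj}}$. The matrix $B=B_l\circ B_{l'}$ is positive semidefinite, with diagonal entries at most one. The Schur product theorem, applied with $H$ and with $I-H$, gives $0\preceq H\circ B\preceq I\circ B\preceq I$. So this term is at most $|\boldsymbol c_l||\boldsymbol c_{l'}|$. This proves (5).

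Both $\beta_{ij}$ and $\dot\beta_{ij}$ vanish for $i=j$. The first assertion is therefore (5) with $\boldsymbol c_0=\boldsymbol\beta$, $A_1=W$ and $\boldsymbol c_1=-\boldsymbol\beta$.

For the second, use $\dot W=-W^2$. The array $\eta\dot\beta_{ij}$ has the form $\chi_{ij}$ with
$$
\boldsymbol c_0=-\eta W\boldsymbol\beta,\qquad
A_1=W,\quad c_{1j}=-c_{0j}-\frac{\eta(W^2)_{jj}}{W_{jj}}\beta_j,\qquad
A_2=\eta W^2,\quad \boldsymbol c_2=\boldsymbol\beta .
$$
Since $\eta W\preceq I$, these three vectors have norms at most $|\boldsymbol\beta|$, $2|\boldsymbol\beta|$ and $|\boldsymbol\beta|$. ♯

**Notation for the upper bound.** Let $Z_i=(\boldsymbol x_i,y_i)$, $i\le n+2$, be i.i.d. Let $\kappa$ be a continuous kernel, with feature map $\psi$ into its separable reproducing kernel Hilbert space $\mathcal H$. Let $K_m$ be its Gram matrix at the first $m$ inputs, and put
$$
Q_m(\eta)=\boldsymbol y_m^T(\eta I+K_m)^{-1}\boldsymbol y_m,\qquad \eta>0 .
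$$
This is non-increasing in $\eta$ and, by (2), non-decreasing in $m$.

Fix $\lambda\ge1$. For $\tau>0$, work in $\mathcal H\oplus R$ with
$$
\Psi_i=(\psi(\boldsymbol x_i),\,y_i/\sqrt\tau),\qquad \boldsymbol e=(0,1),\qquad C_m=\sum_{i\le m}\Psi_i\otimes\Psi_i,
$$
$$
R_m(\eta)=(\eta I+C_m)^{-1},\qquad g_m(\eta)=\eta R_m(\eta)\boldsymbol e,\qquad F_m(\eta)=\langle \boldsymbol e,g_m(\eta)\rangle .
$$
The Gram matrix of $\Psi_1,\dots,\Psi_m$ is $K_m+\boldsymbol y_m\boldsymbol y_m^T/\tau$. The Woodbury identity therefore gives
$$
F_m(\eta)=\frac{\tau}{\tau+Q_m(\eta)},\qquad\text{so that}\qquad
\int_0^\infty F_m(\eta)\{1-F_m(\eta)\}\frac{d\tau}\tau\le1 . \tag{6}
$$
Also $\langle g_m,(\eta I+C_m)g_m\rangle=\eta F_m$ and $\|g_m\|\ge F_m$. Subtracting $\eta\|g_m\|^2$ and dividing by $\eta^2$ gives
$$
\sum_{i\le m}\langle\Psi_i,R_m(\eta)\boldsymbol e\rangle^2\le\eta^{-1}F_m(\eta)\{1-F_m(\eta)\}. \tag{7}
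$$

Write $\Psi=\Psi_{n+1}$, and define
$$
\sigma=1+\langle\Psi,R_n(\lambda)\Psi\rangle,\qquad b(\eta)=\langle\Psi,R_{n+1}(\eta)\boldsymbol e\rangle,
$$
$$
\xi(\eta)=E\{b(\eta)\Psi/\sigma\mid\mathcal D_n\},\qquad
\dot\xi(\eta)=E\{\dot b(\eta)\Psi/\sigma\mid\mathcal D_n\}.
$$
We use the dual pair of norms
$$
\|h\|_\lambda^2=\langle h,(\lambda I+C_n)h\rangle,\qquad \|h\|_*^2=\langle h,R_n(\lambda)h\rangle .
$$
Note that $\|\Psi/\sigma\|_*=\sqrt{\sigma-1}/\sigma\le1/2$. For a real random variable $U$ that depends on $\tau$, let
$$
[U]=\Big(\int_0^\infty E(U^2)\frac{d\tau}\tau\Big)^{1/2}.
$$

**Lemma 2.** *For every $\eta>0$, we have $|b(\eta)|\le\eta^{-1/2}$ and $|\dot b(\eta)|\le\eta^{-3/2}$. Moreover,*
$$
[b(\eta)]\le\frac{\eta^{-1/2}}{\sqrt{n+1}},\qquad
[\dot b(\eta)]\le\frac{\eta^{-3/2}}{\sqrt{n+1}},\qquad
\big[\|\xi(\eta)\|_*\big]\le\frac{2\eta^{-1/2}}{n+1},\qquad
\big[\|\dot\xi(\eta)\|_*\big]\le\frac{4\eta^{-3/2}}{n+1}.
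$$

**Proof.** In the notation of Lemma 1, let $G$ be the Gram matrix of $\Psi_1,\dots,\Psi_N$, and let $u_i=\langle\Psi_i,\boldsymbol e\rangle$. Then $\beta_i=\langle\Psi_i,R_N(\eta)\boldsymbol e\rangle$. For $i\ne j$, block inversion shows that $\beta_{ij}$ is the same quantity computed after deleting observation $j$.

Take first $N=n+1$. Then $b(\eta)=\beta_{n+1}$ and $|\dot{\boldsymbol\beta}|=|W\boldsymbol\beta|\le|\boldsymbol\beta|/\eta$. The pointwise bounds follow from (7). The bounds on $[b]$ and $[\dot b]$ follow from exchangeability, (7) and (6).

Now take $N=n+2$, and condition on $\mathcal D_n$. Write $Z=Z_{n+1}$ and $Z'=Z_{n+2}$. Let a prime denote a quantity computed with $Z'$ in place of $Z$. Then
$$
\Gamma(Z,Z')=\langle\Psi,R_n(\lambda)\Psi'\rangle
$$
is a positive semidefinite kernel, and $\sigma=1+\Gamma(Z,Z)$. Since $Z$ and $Z'$ are i.i.d. given $\mathcal D_n$,
$$
\|\xi(\eta)\|_*^2=E\Big\{b\,b'\,\frac{\Gamma}{\sigma\sigma'}\,\Big|\,\mathcal D_n\Big\}. \tag{8}
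$$

By the Schur complement formula, the last $2\times2$ block of $I-H=(I+G/\lambda)^{-1}$ is the inverse of
$$
\begin{pmatrix}\sigma&\Gamma\\ \Gamma&\sigma'\end{pmatrix}.
$$
Since $\Gamma^2\le(\sigma-1)(\sigma'-1)<\sigma\sigma'$, it follows that
$$
H_{n+1,n+2}=\frac{\Gamma}{\sigma\sigma'-\Gamma^2}
=\frac\Gamma{\sigma\sigma'}+\sum_{l\ge1}\frac{\Gamma^{2l+1}}{(\sigma\sigma')^{l+1}} . \tag{9}
$$
By the Schur product theorem, the series in (9) is a positive semidefinite kernel in $(Z,Z')$. It is bounded, since $|H_{n+1,n+2}|\le1$ and $|\Gamma|\le\sigma\sigma'$. After multiplication by $bb'$ it remains bounded and positive semidefinite.

Any bounded positive semidefinite kernel $J$ satisfies $EJ(Z,Z')\ge0$ for i.i.d. $Z,Z'$. To see this, sum $J$ over all ordered pairs from $L$ independent copies. This gives $L\,EJ(Z,Z)+L(L-1)EJ(Z,Z')\ge0$, and we let $L\to\infty$.

We may therefore replace $\Gamma/(\sigma\sigma')$ in (8) by $H_{n+1,n+2}$ to obtain an upper bound. Now $b=\beta_{n+1,n+2}$ and $b'=\beta_{n+2,n+1}$. Exchangeability and Lemma 1 give
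$$
E\|\xi(\eta)\|_*^2\le\frac{E\sum_{i\ne j}H_{ij}\beta_{ij}\beta_{ji}}{(n+1)(n+2)}\le\frac{4E|\boldsymbol\beta|^2}{(n+1)^2}.
$$
The same argument with $\dot b$ in place of $b$ gives
$$
E\|\dot\xi(\eta)\|_*^2\le\frac{16\,E|\boldsymbol\beta|^2}{\eta^2(n+1)^2}.
$$
Finally, apply (7) and (6). ♯

**Lemma 3.** *Put $D(\eta)=\{Q_{n+1}(\eta)-Q_n(\eta)\}/Q_{n+1}(\eta)$, with $0/0=0$, and*
$$
s=\frac{|I_{n+1}+K_{n+1}/\lambda|}{|I_n+K_n/\lambda|}\le1+\frac{\kappa(\boldsymbol x_{n+1},\boldsymbol x_{n+1})}\lambda .
$$
*Then $(n+1)E\{D(1)/s\}\le6\sqrt\lambda$. For every measurable function $\hat\eta$ of $\mathcal D_n$ with values in $[1,\lambda]$, we have $(n+1)E\{D(\hat\eta)/s\}\le20\sqrt\lambda$.*

**Proof.** The first assertion concerns the case $\hat\eta=1$. We bound the quantity
$$
\Delta=\frac{F_n(\hat\eta)-F_{n+1}(\hat\eta)}{\sigma}\ \ge0
$$
from below and from above.

*Step 1: lower bound.* Write $Q_+=Q_{n+1}(\hat\eta)$. The matrix determinant lemma gives
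$$
|I+C_m/\lambda|=|I_m+K_m/\lambda|\,\{1+Q_m(\lambda)/\tau\},
$$
and $\sigma$ is the ratio of these determinants for $m=n+1$ and $m=n$. Since $\hat\eta\le\lambda$,
$$
\sigma=s\,\frac{\tau+Q_{n+1}(\lambda)}{\tau+Q_n(\lambda)}\le s\,\frac{\tau+Q_+}\tau .
$$
By (6), $F_n(\hat\eta)-F_{n+1}(\hat\eta)\ge\tau\{Q_+-Q_n(\hat\eta)\}/(\tau+Q_+)^2$. If $Q_+>0$, it follows that
$$
\int_0^\infty\Delta\,\frac{d\tau}\tau\ge\frac{Q_+-Q_n(\hat\eta)}s\int_0^\infty\frac{\tau\,d\tau}{(\tau+Q_+)^3}=\frac{D(\hat\eta)}{2s}. \tag{10}
$$
If $Q_+=0$, the first and last members of (10) both vanish.

*Step 2: comparison with the more regularized fit.* Let $\vartheta=F_n(\hat\eta)/F_n(\lambda)\in(0,1]$, and put
$$
d=g_n(\hat\eta)-\vartheta g_n(\lambda).
$$
The vector $d$ depends only on $\mathcal D_n$ and $\tau$, and $\langle d,\boldsymbol e\rangle=0$. Since $(\lambda I+C_n)g_n(\lambda)=\lambda\boldsymbol e$, the vectors $d$ and $g_n(\lambda)$ are orthogonal for $\|\cdot\|_\lambda$.

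Next, $\lambda I+C_n\preceq(\lambda/\hat\eta)(\hat\eta I+C_n)$, so $\|g_n(\hat\eta)\|_\lambda^2\le\lambda F_n(\hat\eta)$. Also $\|g_n(\lambda)\|_\lambda^2=\lambda F_n(\lambda)$ and $F_n(\lambda)\le1$. Therefore
$$
\|d\|_\lambda^2\le\lambda F_n(\hat\eta)-\lambda\frac{F_n(\hat\eta)^2}{F_n(\lambda)}\le\lambda F_n(\hat\eta)\{1-F_n(\hat\eta)\}.
$$
As $\hat\eta$ does not depend on $\tau$, (6) gives $\big[\|d\|_\lambda\big]\le\sqrt\lambda$.

*Step 3: upper bound.* The Sherman–Morrison formula gives
$$
F_n(\eta)-F_{n+1}(\eta)=\langle\Psi,g_n(\eta)\rangle\,b(\eta),\qquad
\langle\Psi,g_n(\lambda)\rangle/\sigma=\lambda b(\lambda).
$$
Hence
$$
\Delta=\vartheta\lambda\,b(\lambda)\,b(\hat\eta)+\langle d,\ b(\hat\eta)\Psi/\sigma\rangle .
$$
Given $\mathcal D_n$, the last term has mean $\langle d,\xi(\hat\eta)\rangle\le\|d\|_\lambda\|\xi(\hat\eta)\|_*$. Take expectations, integrate against $d\tau/\tau$, and use the Cauchy–Schwarz inequality. With (10), Step 2 and the bound on $[b(\lambda)]$ in Lemma 2, we obtain
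$$
\frac12E\Big\{\frac{D(\hat\eta)}s\Big\}\le\sqrt\lambda\,\Big(\frac{[b(\hat\eta)]}{\sqrt{n+1}}+\big[\|\xi(\hat\eta)\|_*\big]\Big). \tag{11}
$$

For $\hat\eta=1$, Lemma 2 bounds the right side by $3\sqrt\lambda/(n+1)$. This proves the first assertion.

For general $\hat\eta$, note that $b(\eta)\to0$ as $\eta\to\infty$. The pointwise bounds in Lemma 2 justify Fubini's theorem, so
$$
|b(\hat\eta)|\le\int_1^\infty|\dot b(\eta)|\,d\eta,\qquad
\|\xi(\hat\eta)\|_*\le\int_1^\infty\|\dot\xi(\eta)\|_*\,d\eta .
$$
Minkowski's integral inequality, Lemma 2 and $\int_1^\infty\eta^{-3/2}d\eta=2$ give
$$
[b(\hat\eta)]\le\frac2{\sqrt{n+1}},\qquad \big[\|\xi(\hat\eta)\|_*\big]\le\frac8{n+1}.
$$
The right side of (11) is then at most $10\sqrt\lambda/(n+1)$. ♯

**Proof of Proposition 2.** Apply Lemma 3 with $\kappa=k/\phi$ and $\lambda=\rho$. Then $D_n=D(1)$, and $s\le2$ on $A$. This gives the first inequality, and (3) gives the second. ♯

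**Proof of Proposition 3.** Apply Lemma 3 with $\kappa=\rho k_0$, $\lambda=\rho$ and $\hat\eta=\rho\hat\phi/\hat\theta\in[1,\rho]$. The fitted matrix $\Sigma_m$ equals $(\hat\theta/\rho)(\hat\eta I+K_m)$, so $D_n=D(\hat\eta)$. Again $s\le2$, and (3) completes the proof. ♯

**Proof of Proposition 4.** Rescale so that the true $\phi$ is one. Put $\gamma=1+1/\rho$. Let $X$ be the $N\times p$ matrix of non-zero training inputs, and let $\boldsymbol y$ be the corresponding responses. Then $N/p\to\gamma$ in probability. For a variance ratio $\zeta\ge0$, put
$$
M(\zeta)=(I_N+\zeta XX^T)^{-1},\qquad Q(\zeta)=\boldsymbol y^TM(\zeta)\boldsymbol y .
$$

We use the theorem of Marchenko and Pastur (1967) in the following form. If the rows of $X$ are independent and uniform on the unit sphere and $N/p\to\gamma$, then $p^{-1}\mathrm{tr}\,M(\zeta)\to u(\zeta)$ in probability, where $u=u(\zeta)$ is the positive solution of
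$$
\gamma=u+1-\frac1w,\qquad w=1+\zeta u. \tag{12}
$$
Since $\mathrm{Var}\{Q(\zeta)\mid X\}\le2N$, we also have $Q(\zeta)/p\to u(\zeta)$. The functions $\mathrm{tr}\,M$ and $Q$ are monotone and convex, and $u$ is smooth. Both convergences are therefore uniform on compact subsets of $[0,\infty)$. Also $Q'/p\to u'$ uniformly on compact subsets of $(0,\infty)$. All these limits are in probability. Differentiating (12) gives
$$
u'=-\frac u{w^2+\zeta}.
$$
Write $\varsigma=\sqrt{1+\rho}$. At $\zeta=\rho$, substitution in (12) shows that
$$
w=1+\varsigma,\qquad u=\varsigma/\rho,\qquad u/\gamma=1/\varsigma,\qquad w^2+\rho=2\varsigma(1+\varsigma). \tag{13}
$$

*The limit law.* Let the ratio $\hat\zeta$ be any function of $\mathcal D_n$ that tends to $\rho$ in probability. Let $\hat\phi$ be the error variance used, and suppose that $\hat\phi/n\to0$ in probability. In part (i), $\hat\zeta=\rho$ and $\hat\phi=1$.

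If the test pair is zero, then $T_n=0$. Otherwise the test input $\boldsymbol x$ is uniform on the sphere, and $\mu_n=\boldsymbol x^T\boldsymbol h$ with $\boldsymbol h=\hat\zeta X^TM(\hat\zeta)\boldsymbol y$. By (13),
$$
\frac{|\boldsymbol h|^2}p=-\frac{\hat\zeta^2Q'(\hat\zeta)}p\longrightarrow\frac{\rho^2u}{w^2+\rho}=\frac{\varsigma-1}2=V-1 .
$$
A coordinate of $\sqrt p\,\boldsymbol x$ is asymptotically standard normal. By rotation invariance and independence, $y_{n+1}-\mu_n$ converges in law to $N(0,V)$.

Next,
$$
v_n/\hat\phi=1+\hat\zeta\,\boldsymbol x^T(I_p+\hat\zeta X^TX)^{-1}\boldsymbol x .
$$
Given $\mathcal D_n$, this has variance $O(\hat\zeta^2/p)$. Its conditional mean is
$$
1+\hat\zeta\,\frac{p-N+\mathrm{tr}\,M(\hat\zeta)}p\longrightarrow1+\frac\rho w=\varsigma .
$$
Finally, $Q(\hat\zeta)/n\to uq/\gamma=q/\varsigma$. Thus
$$
s_0v_n=\frac{v_n}{\hat\phi}\cdot\frac{Q(\hat\zeta)+a\hat\phi}{n+a}\longrightarrow q .
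$$
This proves (4). The statement about GPR follows from $v_n\to\varsigma$. This proves part (i).

*The ML estimator.* Let $q=1/2$, so that $n/p\to2\gamma$. Up to a constant, the eTPR log-likelihood at error variance $\varphi$ and ratio $\zeta$ is
$$
-\frac n2\log\varphi-\frac12\log|I+\zeta XX^T|-\Big(\frac n2+\nu\Big)\log\Big\{1+\frac{Q(\zeta)}{a\varphi}\Big\}.
$$
For given $\zeta$, it is maximized at $a\varphi=2\nu Q(\zeta)/n$. Since $Q(\zeta)\le|\boldsymbol y|^2$, we have $\hat\phi=O_P(1)$. It remains to prove that $\hat\zeta\to\rho$. The estimator $\hat\zeta$ maximizes
$$
\ell_n(\zeta)=-\frac np\log\frac{Q(\zeta)}p-\frac1p\log|I+\zeta XX^T| .
$$

The derivative of the log-determinant is $\{N-\mathrm{tr}\,M(\zeta)\}/\zeta$, which lies in $[0,N]$. Hence, uniformly on compact sets and in probability,
$$
\ell_n(\zeta)\to\ell(\zeta)=-2\gamma\log u(\zeta)-\Lambda(\zeta),\qquad
\Lambda(\zeta)=\int_0^\zeta\frac{\gamma-u(z)}z\,dz .
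$$
From (12) we have $(\gamma-u)/\zeta=u/w$ and $u(w^2+\zeta)/w=\gamma+\zeta u^2$. It follows that
$$
\ell'(\zeta)=\frac{2\gamma}{w^2+\zeta}-\frac uw=\frac{\gamma-\zeta u^2}{w^2+\zeta}.
$$
By (12), $w$ is strictly increasing in $\zeta$, and $\zeta u^2=(w-1)(\gamma-1+1/w)$ is strictly increasing in $w$. By (13), $\zeta u^2=\gamma$ at $\zeta=\rho$. So $\rho$ is the unique maximizer of $\ell$.

It remains to exclude large $\zeta$. For every $\zeta$, the value $Q(\zeta)$ is at least the squared length of the projection of $\boldsymbol y$ on the null space of $X^T$. This squared length is $\{\gamma-1+o_P(1)\}p$. The log-determinant is increasing in $\zeta$, so
$$
\sup_{\zeta\ge\zeta_0}\ell_n(\zeta)\le-2\gamma\log(\gamma-1)-\Lambda(\zeta_0)+o_P(1).
$$
Since $\gamma-u(z)=1-1/w(z)$ is positive and increasing, $\Lambda(\zeta_0)\to\infty$ as $\zeta_0\to\infty$. Thus a maximizer exists with probability tending to one, and $\hat\zeta\to\rho$. The same holds when the maximization is restricted to $[1,\rho]$. ♯

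**Proof of Proposition 5.** Take $\phi=1$, and put
$$
N=n+1,\qquad \omega=N/\sqrt\rho\in[1,N/4],\qquad m=\lceil\omega\rceil+2,\qquad p=N-m .
$$
Then $\omega+2\le m\le4\omega$ and $p\ge N/2$. Let the inputs be $N(0,I_p)$ conditioned on $|\boldsymbol x|^2\le2p$, and use the kernel $\rho\,\boldsymbol x^T\boldsymbol x'/(2p)$.

By Chernoff's bound, $P(\chi_p^2>2p)\le(2/e)^{p/2}$. Removing the conditioning therefore changes any probability by at most $N(2/e)^{N/4}$. We work with unconditioned inputs from here on.

Let $X$ be the $N\times p$ input matrix, and let $M=\Sigma_N^{-1}$. Let $\Pi$ be the projection on the null space of $X^T$, which has rank $m$. Then $M^2\succeq\Pi$. The inverse Wishart mean gives $E\,\mathrm{tr}(X^TX)^{-1}=p/(m-1)$. Hence
$$
E\,\mathrm{tr}\,M\le m+\frac{2p}\rho\cdot\frac p{m-1}\le6\omega .
$$
Consequently $E(M_{NN})\le6\omega/N$, and $E(S_n+a)\le E(S_N)+1\le7\omega$. Also $\Pi_{NN}$ has the $\mathrm{Beta}(m/2,p/2)$ law, so
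$$
E(1/\Pi_{NN})=\frac{N-2}{m-2}\le\frac N\omega .
$$

Put $z=(M\boldsymbol y_N)_N/\sqrt{M_{NN}}$. Given $X$, this variable is centred normal, with variance $(M^2)_{NN}/M_{NN}\ge\Pi_{NN}/M_{NN}$. By the Cauchy–Schwarz inequality, for every $h>0$,
$$
P(|z|\le h)\le h\sqrt{2/\pi}\;E\sqrt{M_{NN}/\Pi_{NN}}\le h\sqrt{12/\pi}\le2h .
$$

By (2), $|T_n|\le t$ implies $z^2\le t^2(S_n+a)/n$. For any $B>0$, split according to whether $S_n+a>B\omega$. Markov's inequality and $N/n\le12/11$ give
$$
P(|T_n|\le t)\le\frac7B+2t\sqrt{\frac{B\omega}n}\le\frac7B+3t\rho^{-1/4}\sqrt B .
$$
Choose $B=(\rho^{1/4}/t)^{2/3}$. ♯

**Proof of Corollary 1.** (i) The upper bound follows from Proposition 2 and $\sqrt{12}<3.5$.

For the lower bound, take $q=4\alpha$ in Proposition 4(i), and let $t=0.4\rho^{1/4}\alpha^{-1/2}$. Let $\Phi$ be the standard normal distribution function. Since $V\ge\sqrt\rho/2$,
$$
\lim_{n\to\infty}P(|T_n|>t)=8\alpha\{1-\Phi(t\sqrt{q/V})\}\ge8\alpha\{1-\Phi(0.8\sqrt2)\}>\alpha .
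$$
The limit of $c_n^{\rm ex}$ follows from Proposition 1, letting $q$ decrease to $\alpha$ in part (ii).

(ii) For $t^2=24\sqrt\rho/\alpha$, each of the two terms in the bound of Proposition 2 is at most $\alpha/2$. This gives the upper bound.

Choose $n_0\ge11$ so that $(n+1)(2/e)^{(n+1)/4}\le(1-\alpha)/2$ for all $n\ge n_0$. By Proposition 5, coverage $1-\alpha$ then requires $10(t\rho^{-1/4})^{2/3}\ge(1-\alpha)/2$. This is the lower bound. ♯
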